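# Optimal Hebbian dreaming and the price of oversleeping

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hebbian learning; Sleeping time; Nishimori line; Hopfield model

**Abstract.** The learning and dreaming network builds Hebbian couplings from noisy examples of $\alpha N$ archetypes and revises them off-line for a sleeping time $t$. We ask how long it should sleep on a dataset of entropy $\rho$, and we answer for retrieval at equilibrium. At $t=1/(\alpha\rho)$ and one explicit temperature, its Boltzmann–Gibbs measure has the form of a Bayesian posterior. This lets us solve the model there at every load, without assuming replica symmetry, and locate a sharp dataset threshold for retrieval. No continuous function of the Hebbian matrix, at any temperature, retrieves from a smaller dataset. Infinite sleep is strictly worse at every load $\alpha<1$. Near saturation, optimal sleep needs a dataset of order $(1-\alpha)^{-1}(4/e)^{1/(1-\alpha)}$, whereas infinite sleep needs at least order $4^{1/(1-\alpha)}$.

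## 1. Introduction

This paper starts from a simple question: how long should a neural network sleep on a given dataset? In the "Learning and Dreaming" (LaD) network of Agliari et al. (2024a), Hebbian couplings are formed from noisy examples and then revised by the dreaming rule of Fachechi, Agliari and Barra (2019). Their replica-symmetric analysis and simulations show a saving of examples that grows with the sleeping time. This leaves open how small the dataset can ultimately be, whether another revision of the couplings would do better, and whether the longest sleep is the best one.

We settle these questions for retrieval at equilibrium. For each load and dataset entropy, one sleeping time and one temperature turn the LaD measure into the posterior of an observer who sees only the Hebbian matrix and treats all classes but one as Gaussian noise. We solve the model at this point, prove that it is optimal among all spectral revisions of the couplings, and prove that infinite sleep is not. Two lines of earlier work are closest.

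The first concerns Hopfield networks at high load. Replica symmetry was proved for Hebb's rule at high temperature or small load (see Talagrand, 2011). Barra and Durante (2026) proved that its free energy converges, and Ali et al. (2026) identified the limit by a Parisi-type formula. Both reduce the problem to finitely many non-Gaussian patterns, an idea that we extend to every spectral rule. For dreaming networks, Stojnic (2026) estimated the capacity for noiseless patterns. Agliari et al. (2024b) identified $1/t$ with a ridge penalty and observed overfitting at large $t$ in unsupervised experiments.

The second concerns Bayesian inference. The use of a special line to constrain a whole phase diagram goes back to Nishimori (1981). Teacher–student Hopfield models have such a line by construction, because their data are sampled from a teacher network (Alemanno et al., 2023; Thériault & Tantari, 2024). The inference of one non-Gaussian direction was solved with replicas by Reimann and Van den Broeck (1996), and we deduce the formula we need from Barbier et al. (2019). Davis, Díaz and Wang (2021) showed that the projector energy, which is the infinite-sleep limit, gives the maximum-likelihood estimator in a related clustering problem.

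The main text presents the model and the results, and the Appendices contain the longer proofs.

## 2. The network and its sleeping rules

Let $\xi^1,\dots,\xi^K$ be independent uniform archetypes in $\{\pm1\}^N$. Each has $M$ examples with entries $\xi_i^\mu\chi_i^{\mu,a}$, where the $\chi$'s are independent signs of mean $r$. The dataset entropy, the normalized class means and the Hebbian matrix are

$$\rho=\frac{1-r^2}{Mr^2},\qquad X_{i\mu}=\frac{1}{Mr\sqrt{1+\rho}}\sum_{a=1}^M\xi_i^\mu\chi_i^{\mu,a},\qquad W=\frac{XX^\top}{N}.$$

We work in the regime of Agliari et al. (2024a): $N\to\infty$, $K/N\to\alpha>0$, and $M\to\infty$ at any speed, with $\rho\in(0,\infty)$ fixed.

**Definition 1.** A *sleeping rule* is a continuous function $\phi:[0,\infty)\to\mathbb R$. For $\Sigma\subset\{\pm1\}^N$ it defines

$$H_X(\sigma)=\tfrac12\sigma^\top\phi(W)\sigma,\qquad Z_X(\Sigma)=\sum_{\sigma\in\Sigma}e^{H_X(\sigma)},\qquad \mathcal P_X(\Sigma)=\frac{Z_X(\Sigma)}{Z_X},$$

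where $Z_X$ is the sum over all configurations.

The inverse temperature $\beta$ is included in $\phi$. The LaD network is the rule $\phi(w)=\beta(1+t)w/(1+tw)$. For $\alpha<1$, *infinite sleep* means $\phi(W)=\beta\Pi$, where $\Pi$ projects onto the column space of $X$.

**Definition 2.** Let $m_\mu(\sigma)=\xi^\mu\cdot\sigma/N$ be the Mattis overlaps. For a set $I$ of classes, let $\Sigma_I(\bar m,\varepsilon)$ consist of those $\sigma$ for which $(m_\mu)_{\mu\in I}$ is at sup-distance at least $\varepsilon$ from every vector $\pm\bar m e_\mu$, $\mu\in I$. The network *retrieves with overlap* $\bar m>0$ if for every $\varepsilon>0$ there is $c>0$ such that, with probability tending to one,

$$\mathcal P_X\big(\Sigma_{\{1,\dots,K\}}(\bar m,\varepsilon)\big)\le e^{-cN}.$$

It is *in blackout* if the same holds with $\bar m=0$.

**Remark 1.** Retrieval here means that pure states dominate the equilibrium measure, so mixtures and glassy states are excluded. The thresholds of Agliari et al. (2024a) ask only that a retrieval state exist, possibly as a metastable state. The two sets of thresholds therefore differ.

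Our results involve a few scalar functions. With $z$ standard Gaussian and $q\in[0,1)$, put

$$s(q)=\frac{q}{1+\rho-q},\qquad \mathcal I(s)=s-\mathbb E\log\cosh(s+\sqrt s\,z),\qquad D_\rho(q)=\tfrac12\log(1+s(q))-\mathcal I(s(q)).$$

Here $\mathcal I(s)$ is the mutual information of the binary Gaussian channel with signal-to-noise ratio $s$. Put also

$$h(q)=-\frac{q+\log(1-q)}2,\qquad h_\infty(q)=-\frac{\log(1-q)}2-\frac{1-\alpha}{2\alpha}\log\Big(1+\frac{\alpha q}{1-\alpha}\Big),$$

the latter for $\alpha<1$. Finally, let

$$\rho_c(\alpha)=\inf\{\rho>0:\ D_\rho<\alpha h\text{ on }(0,1)\},\qquad \rho_\infty(\alpha)=\inf\{\rho>0:\ D_\rho<\alpha h_\infty\text{ on }(0,1)\}.\tag{1}$$

## 3. Numerical results

### 3.1. Dataset saving

Measure $M$ in units of $(1-r^2)/r^2$. By Section 4, the smallest dataset from which some sleeping rule retrieves has size $1/\rho_c$, while infinite sleep needs at least $1/\rho_\infty$. The table gives approximate evaluations of (1). They are not used in the proofs.

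| $\alpha$ | Optimal size $1/\rho_c$ | Sleeping time $1/(\alpha\rho_c)$ | Lower bound $1/\rho_\infty$ for $t=\infty$ | Saving over $t=\infty$, lower bound |
|---|---|---|---|---|
| 0.2 | 6.2 | 31 | 6.5 | 5% |
| 0.5 | 22 | 45 | 30 | 26% |
| 0.8 | $2.4\cdot10^2$ | $3.0\cdot10^2$ | $2.5\cdot10^3$ | 90% |
| 0.9 | $3.4\cdot10^3$ | $3.8\cdot10^3$ | $2.7\cdot10^6$ | 99.9% |

### 3.2. Phase diagram

Each sleeping rule has its own equilibrium retrieval region in the $(\alpha,\rho)$ plane. The curve $\rho=\rho_c(\alpha)$ is the exact envelope of all these regions. Between $\rho_\infty$ and $\rho_c$ lies a band of oversleeping. There the network retrieves after a finite sleep, while after an infinite sleep it fails at every temperature.

## 4. Analytical results

Define

$$t_*=\frac1{\alpha\rho},\qquad \beta_*=\frac{1+\rho}{\rho(1+\alpha\rho)},\qquad\text{so that}\qquad \phi_*(w)=\frac{1+\rho}{\rho}\,\frac{w}{w+\alpha\rho}.\tag{2}$$

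**Remark 2.** For large $M$, an entry of $X$ has the law $p$ of $x=(\xi+\sqrt\rho\,z)/\sqrt{1+\rho}$, with $\xi$ a uniform sign. The density of $x$ given $\xi=\sigma$, relative to the standard Gaussian law $\gamma$, is

$$\ell(y,\sigma)=\sqrt{1+\tfrac1\rho}\ \exp\Big(\frac{2\sqrt{1+\rho}\,\sigma y-y^2-1}{2\rho}\Big).$$

Let $\omega^G=\mathcal N(0,\mathrm{Id}_K/K)$ and $t_N=N/(K\rho)$. Gaussian integration gives

$$\int\prod_i\ell((Xu)_i,\sigma_i)\,\omega^G(du)=\frac{(1+1/\rho)^{N/2}e^{-N/(2\rho)}}{\sqrt{\det(1+t_NW)}}\exp\Big(\frac{1+\rho}{2\rho}\,\sigma^\top\frac{W}{W+1/t_N}\,\sigma\Big).\tag{3}$$

The last exponent is the LaD exponent at (2), up to $o(N)$ uniformly. For $|u|=1$, the integrand is the likelihood that the direction $u$ carries a noisy copy of $\sigma$ while all orthogonal directions carry Gaussian noise.

**Theorem 1.** *Consider the LaD network at $(t_*,\beta_*)$, and let $\Phi=\max_{0\le q<1}\{D_\rho(q)-\alpha h(q)\}$.*

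*(i) For all $\alpha,\rho>0$, the free energy $N^{-1}\log Z_X$ converges in $L^1$ to $\mathcal A_0+\Phi$, where*

$$\mathcal A_0=\log2+\frac1{2\rho}-\frac12\log\Big(1+\frac1\rho\Big)+\frac12\int\log(1+t_*w)\,\mathrm{MP}_\alpha(dw)$$

*and $\mathrm{MP}_\alpha$ is the Marchenko–Pastur limit of the spectral law of $W$.*

*(ii) If $\rho<\rho_c(\alpha)$ and the maximizer $\bar q$ is unique, the network retrieves with overlap*

$$\bar m=\mathbb E\tanh\big(s(\bar q)+\sqrt{s(\bar q)}\,z\big).$$

**Proof.** The proof combines (3) with a strict form of the entropy power inequality, which removes the mixture states. It is given in Appendix E. □

**Theorem 2.** *(i) If $\rho>\rho_c(\alpha)$, every sleeping rule is in blackout, with a rate $c$ that does not depend on the rule.*

*(ii) If $\alpha<1$ and $\rho>\rho_\infty(\alpha)$, infinite sleep is in blackout for every $\beta<\infty$, with a rate that does not depend on $\beta$.*

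**Proof.** A retrieving network would predict a few revealed entries of an archetype better than the information in $W$ allows. Appendix D makes this precise. □

**Corollary 1.** *For $\alpha\ge1$ we have $\rho_c=0$. For every $\alpha<1$ we have $0<\rho_\infty<\rho_c<\infty$, and the network (2) retrieves for all but countably many $\rho<\rho_c$. As $\alpha\uparrow1$,*

$$\frac1{\rho_c}\sim\frac{e^2}{1-\alpha}\Big(\frac4e\Big)^{1/(1-\alpha)},\qquad \frac1{\rho_\infty}\sim e\cdot4^{1/(1-\alpha)}.$$

**Proof.** Write $D_\rho(q)=D_0(v)$ with $v=q/(1+\rho)=s/(1+s)$, and let $m(s)=\mathbb E\tanh^2(s+\sqrt s\,z)$. The posterior mean of a sign beats the best linear estimator, so $m(s)>v$. Since $\mathcal I'=(1-m)/2$, the function $D_0$ is strictly increasing. Hence $D_\rho<\alpha h$ on $(0,1)$ when $\rho>\rho_c$, and $\Phi>0$ when $\rho<\rho_c$.

Pinsker's inequality gives $\mathcal I\ge m/2>v/2$, that is, $D_0<h$. Thus $D_\rho<h/(1+\rho)^2$, so $\rho_c$ is finite and vanishes for $\alpha\ge1$. For $\alpha<1$ we have $\rho_\infty>0$, because $D_0/h_\infty\to1$ at $1$.

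Next, $\log(1+x)<x$ gives $h<h_\infty$, so $D_{\rho_c}\le\alpha h<\alpha h_\infty$ on $(0,1)$. Since $D_0(v)=O(v^3)$, the ratio $D_\rho/h_\infty$ extends by zero to $q\in\{0,1\}$ and is jointly continuous for $\rho>0$. Its maximum therefore stays below $\alpha$ for $\rho$ slightly below $\rho_c$. This proves $\rho_\infty<\rho_c$.

The function $D_0(v)-\alpha h((1+\rho)v)$ has strictly decreasing differences in $(v,\rho)$. Its sets of maximizers are thus ordered in $\rho$, and only countably many can contain two points.

Finally, let $\varepsilon=1-\alpha\to0$ and $\delta=1-q$. If either inequality in (1) fails at $q$, then $D_0(v)\ge\alpha h(v)$. This forces $v\to1$, and then $\varepsilon h(v)\ge\mathcal I-v/2\to\log2-\frac12>0$. So $\rho$ and $\delta$ are exponentially small in $1/\varepsilon$. In that range failure is equivalent to

$$\rho+\delta\le B\,e^{o(\varepsilon)}\delta^\alpha,$$

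with $B=e^\alpha/4$ for $h$ and $B=\varepsilon^{-\varepsilon}/4$ for $h_\infty$. The maximum of $B\delta^\alpha-\delta$ is $(\varepsilon/\alpha)(\alpha B)^{1/\varepsilon}$, and it is attained in that range. Both asymptotics follow. □

## 5. Conclusions

We end with two remarks and some outlooks.

*On the length of sleep:* The time $t_*=Mr^2/(\alpha(1-r^2))$ is proportional to the number of examples, so a network that has seen little should sleep little. With this tuning, the dreaming kernel is the one that Bayes' rule produces in (3).

*On oversleeping:* Infinite sleep retains the span of the class means but forgets their lengths. The proof of Theorem 2(ii) uses only this loss. Near saturation it multiplies the required dataset by at least $(1+o(1))(1-\alpha)e^{\alpha/(1-\alpha)}$.

As for outlooks, the results concern equilibrium, large $M$ at fixed $\rho$, and couplings that are spectral functions of $W$. Zero temperature is covered only as a limit taken after $N\to\infty$. We have not shown that (2) is the only optimal choice, or that $\rho_\infty$ is the exact threshold of infinite sleep.

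## Appendix A. Conventions

We write "w.o.p." for "with probability at least $1-e^{-cN}$, for some $c>0$ and large $N$". The operator norm is $\|\cdot\|$, and $|\cdot|$ is the Euclidean or Frobenius norm.

*Gaussian noise.* We have $X_{i\mu}=\xi_i^\mu(1+\sqrt\rho\,\zeta_{i\mu})/\sqrt{1+\rho}$ with $\zeta_{i\mu}$ a standardized binomial. Its quantile coupling with a Gaussian has a centred error whose fourth moment tends to zero. By Latała (2005), the error matrix has expected norm $o(\sqrt N)$. With probability tending to one, this changes $H_X$ by $o(N)$ uniformly in $\sigma$. We may therefore assume that the entries of $X$ have law $p$.

*Smooth rules.* For a suitable $R_0$, all data matrices below satisfy $\|X\|\le R_0\sqrt N$ w.o.p. Approximating $\phi$ within $\eta$ on $[0,R_0^2]$ changes Gibbs probabilities by a factor of at most $e^{\eta N}$. So we may take $\phi$ smooth and bounded, or polynomial, as convenient.

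*Concentration.* The law $p$ satisfies a logarithmic Sobolev inequality (Zimmermann, 2013), hence also a Poincaré inequality. Each normalized log-partition function $F$ below is $C/\sqrt N$-Lipschitz in operator norm on $\{\|X\|\le R_0\sqrt N\}$, and grows polynomially outside. Hence, for fixed $\eta$ and large $N$,

$$\mathbb P\big(|F-\mathbb EF|>\eta,\ \|X\|\le R_0\sqrt N\big)\le e^{-c\eta^2N}.\tag{A.1}$$

This also holds conditionally on some of the archetypes, if they form a matrix of norm $O(\sqrt N)$. When $F$ involves $m_1$, we first flip the signs of the rows to make $\xi^1=(1,\dots,1)$.

## Appendix B. One hidden direction

Let $\nu$ be the law of a pair $(y,b)$, where $y$ is real and $b$ is a label in a finite set, possibly trivial, with law $\nu'$. Assume that $\nu$ has a bounded continuous density $g$ relative to $\gamma\otimes\nu'$. Let $\nu_q$ be the law of $(\sqrt q\,y+\sqrt{1-q}\,z,\,b)$, let $\mathrm{KL}(\nu_q)$ be its relative entropy with respect to $\gamma\otimes\nu'$, and set

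$$\Phi(\nu)=\sup_{0\le q<1}\{\mathrm{KL}(\nu_q)-\alpha h(q)\}.$$

The variable $x_q=\sqrt q\,x+\sqrt{1-q}\,z$ has unit variance and observes $\xi$ at signal-to-noise ratio $s(q)$. Thus $\mathrm{KL}(p_q)=D_\rho(q)$ and $\Phi(p)=\Phi$. For the law $p^\lambda$ of $\lambda x$, rescaling gives

$$\mathrm{KL}(p^\lambda_q)=D_\rho(\lambda^2q/V)+\tfrac12(V-1-\log V),\qquad V=1+(\lambda^2-1)q.\tag{B.1}$$

Under $\mathbb E_\nu$, the pairs $(X_{i1},b_i)$ are i.i.d. with law $\nu$, and the other columns are independent standard Gaussian. Under $\mathbb E_0$, we use $\gamma\otimes\nu'$ in place of $\nu$. With $\omega$ uniform on the unit sphere, put

$$\mathcal L=\int\prod_ig((Xu)_i,b_i)\,\omega(du).$$

**Lemma 1.** *We have $N^{-1}\mathbb E_\nu\log\mathcal L\to\Phi(\nu)$. If $U(X,b)>0$ is invariant under $X\mapsto XO$ for orthogonal $O$, and $\mathbb E_0U\le1$, then $\mathbb E_\nu\log U\le\mathbb E_\nu\log\mathcal L$.*

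**Proof.** After a uniform rotation of the columns, $\mathcal L$ is the likelihood ratio of the two models. So $\mathbb E_\nu[U/\mathcal L]\le\mathbb E_0U$, and Jensen's inequality gives the second claim.

For the first claim we use Theorem 1 of Barbier et al. (2019) with a Gaussian prior, which states the following. Let $G$ be a standard Gaussian $n\times K$ matrix with $n/K\to a$, and let $u\sim\omega^G$. Pass each $(Gu)_i$ independently through a channel with finitely many outputs and continuous transition probabilities, obtaining $o_i$. Then

$$-K^{-1}\mathsf H(o\mid G)\to\sup_q\{-a\,\mathsf H_q-h(q)\}.$$

Here $\mathsf H$ is Shannon entropy, and $\mathsf H_q$ is the entropy of one output given $z$ when the input is $\sqrt q\,z+\sqrt{1-q}\,z'$, with $z,z'$ independent standard Gaussians. Normalizing $u$ changes $o(n)$ outputs on average. By Fano's inequality the limit is therefore the same for $u\sim\omega$. In that case the outputs are i.i.d. and independent of $u$.

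Take $n=\lfloor N/\varepsilon\rfloor$. On input $y$, let the channel return $b$ with probability $\varepsilon\nu'(b)g(y,b)$, and a blank otherwise. Given a blank, the input has density $1+O(\varepsilon)$ relative to $\gamma$, so its relative entropy is $O(\varepsilon^2)$. Hence $\mathsf H_0-\mathsf H_q=\varepsilon\,\mathrm{KL}(\nu_q)+O(\varepsilon^2)$ uniformly in $q$. The mutual information of $G$ and $o$ is thus $N(\Phi(\nu)+O(\varepsilon)+o(1))$.

This information is also the mean relative entropy of the law of $G$ given $o$. By the chain rule and convexity, each blank row adds between $0$ and $O(\varepsilon^2)$ to it, and each other row adds between $0$ and $\log\sup g$. There are $N+O(\sqrt N)$ non-blank rows, and they follow the rotated $\nu$-model. The information therefore equals $\mathbb E_\nu\log\mathcal L+O(\varepsilon N)+o(N)$. Let $\varepsilon\to0$. □

## Appendix C. Reduction to finitely many archetypes

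Let $X^I$ be $X$ with the columns outside $I$ replaced by independent standard Gaussian columns.

**Proposition 1.** *Given $\phi$ and $\eta>0$, there is $k\ge2$ such that, for any $\bar m,\varepsilon\ge0$ and $\Sigma_I=\Sigma_I(\bar m,\varepsilon)$, w.o.p.*

$$Z_X(\Sigma_{\{1,\dots,K\}})\le e^{\eta N}\max_{|I|=k}Z_{X^I}(\Sigma_I),\qquad Z_X\ge e^{-\eta N}\max_{|I|=k}Z_{X^I}.$$

There are polynomially many sets $I$, so we treat one at a time. We condition on $\xi^I=(\xi^\mu)_{\mu\in I}$, and all expectations in this appendix are conditional. W.o.p., $N^{-1}\sum_i(\xi^I_i\cdot a)^4\le4$ for all unit $a\in\mathbb R^I$, and we assume this. By Cauchy–Schwarz, any $\kappa N$ rows of $\xi^I$ then have squared operator norm at most $2\sqrt\kappa N$.

Let

$$A=N^{-1/2}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},$$

whose indices $j$ are neurons $i$ or classes $\mu$. For a matrix $Y=(y_0,\dots,y_d)$ with columns in $\mathbb R^{N+K}$ and rows $Y_j$, define the residual $\Delta(Y)=(Ay_{l-1}-y_l)_{1\le l\le d}$. For a finite nonzero measure $Q$ on $\{|Y|\le R\}$, deterministic given $\xi^I$, put

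$$F_Q(X)=\frac1N\log\int e^{-\Lambda N|\Delta(Y)|^2}Q(dY).$$

Given a set $S$ of neurons, call $Y$ *$(L,\delta,S)$-flat* if $|Y_i|\le L/\sqrt N$ for $i\notin S$ and $|Y_\mu|\le\delta$ for $\mu\notin I$.

**Lemma 2.** *Given $d,R,\Lambda,\eta$ and $L\ge1$, there is $\delta>0$, independent of $k$, such that the following holds for large $N$. If $Q$ is carried by $(L,\delta,S)$-flat matrices, changing the law of the entries in $S^c\times I^c$ from $p$ to $\gamma$ changes $\mathbb EF_Q$ by at most $\eta$.*

**Proof.** We remove large coordinates, in the spirit of Oymak and Tropp (2018), and then interpolate as in Carmona and Hu (2006). Constants $C$ do not depend on $L,\delta,k$.

*Truncation.* For $T\ge1$ put $\tau_i=TL/\sqrt N$ and $\tau_\mu=T\delta$. Fix a smooth compactly supported $\psi$ on $\mathbb R^d$ with $0\le\psi(x)\le|x|^2$, and $\psi(x)=|x|^2$ on the unit ball. Define $F^T\ge F_Q$ by replacing $|\Delta_j|^2$ with $\tau_j^2\psi(\Delta_j/\tau_j)$ for $j\notin S\cup I$.

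When $\|A\|\le R_0$, the set $E=\{j\notin S\cup I:|\Delta_j|>\tau_j\}$ satisfies $\sum_{j\in E}\tau_j^2\le C$. Any set with this property has at most $CN/T^2+O(1)$ elements, and flatness gives $|Y_E|\le C/T$. Let $X_{(E)}$ be $X$ with the rows and columns in $E$ set to zero. Its full squared residual exceeds the truncated one by at most $C/T$. Summing over the $e^{No_T(1)}$ possible sets and using (A.1), we get

$$\mathbb EF^T(X)\le\max_E\mathbb EF_Q(X_{(E)})+o_T(1),$$

where $o_T(1)$ vanishes as $N\to\infty$ and then $T\to\infty$.

The deleted entries are independent of $X_{(E)}$. For fixed $Y$, restoring them changes $\Delta$ by a term of mean square at most $C(|Y_E|^2+\sqrt{|E|/N})$. Jensen's inequality gives $\mathbb EF_Q(X)\ge\mathbb EF_Q(X_{(E)})-o_T(1)$. So we can fix $T$, independently of $L,\delta,k$, with $0\le\mathbb E(F^T-F_Q)\le\eta/3$ under both laws.

*Interpolation.* For $j\notin S\cup I$, put $w_j=|Y_j|+\min(|\Delta_j|,\tau_j)+N^{-1/2}\le3\tau_j$. For $n=1,2,3$, the $n$-th derivative of the truncated exponent in $X_{i\mu}$ is at most $C(\sqrt Nw_iw_\mu)^n$ in absolute value. Moreover $\sqrt Nw_iw_\mu\le9T^2L\delta$, which we take below one. Hence

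$$|\partial_{i\mu}^3(NF^T)|\le CT^2L\delta\,B_{i\mu},\qquad B_{i\mu}=N\langle w_i^2w_\mu^2\rangle,$$

where $\langle\cdot\rangle$ is the truncated Gibbs average. Shifting $X_{i\mu}$ by $x$ changes $B_{i\mu}$ by a factor of at most $e^{C|x|}$.

Interpolate the block by $\sqrt\theta X+\sqrt{1-\theta}\,G$ with $G$ Gaussian. Differentiate in $\theta$, and expand each $\partial_{i\mu}F^T$ around the value zero of that entry. The terms of order zero and one vanish in mean, because the first two moments agree. Integrating the remainder in $\theta$ gives at most

$$\frac{CT^2L\delta}N\,\sup_\theta\sum_{i,\mu}\mathbb EB_{i\mu}\le CT^2L\delta\,\sup_\theta\mathbb E(1+\|A\|)^4.$$

This is below $\eta/3$ for small $\delta$. □

**Proof of Proposition 1.** It suffices to obtain errors that are fixed multiples of $\eta$. Take $\phi(w)=\sum_{l\le d}\phi_lw^l$.

*Relaxation.* Put $y_0=(\sigma/\sqrt N,0)$, $Y(\sigma)=(A^ly_0)_{l\le d}$ and $\Psi(Y)=\frac12\sum_l\phi_l|y_l|^2$. Then $H_X(\sigma)=N\Psi(Y(\sigma))$. Fix $R$ such that $|Y(\sigma)|\le R-1$ when $\|A\|\le R_0$. On $\{|Y|\le R\}$ define

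$$Q_\Sigma(dY)=e^{N\Psi(Y)}\sum_{\sigma\in\Sigma}\delta_{y_0(\sigma)}(dy_0)\prod_{l=1}^d(\Lambda N/\pi)^{(N+K)/2}dy_l.$$

For fixed $y_0$, the map $(y_1,\dots,y_d)\mapsto\Delta$ is affine, preserves volume, and satisfies $|Y-Y(\sigma)|\le C|\Delta|$. Thus $F_{Q_\Sigma}$ averages over a Gaussian $\Delta$ with $\mathbb E|\Delta|^2\le C/\Lambda$, and

$$\big|F_{Q_\Sigma}(X)-N^{-1}\log Z_X(\Sigma)\big|\le C/\sqrt\Lambda+o(1).\tag{C.1}$$

For fixed $\delta$, the lower bound on $F_{Q_\Sigma}$ survives the restriction $\max_j|Y_j-Y_j(\sigma)|\le\delta/2$, since each coordinate has variance $O(1/N)$.

We now choose the constants. First fix $\Lambda$ so that the error in (C.1) is below $\eta$. Then take $\kappa$ small in terms of $\Lambda$ and $\eta$, put $L=R/\sqrt\kappa$, take $\delta$ from Lemma 2, and let $k=\lceil4R^2/\delta^2\rceil+2$.

*First inequality.* To each $\sigma\in\Sigma_{\{1,\dots,K\}}$ assign a $k$-set $I$ containing the classes with $|Y_\mu(\sigma)|>\delta/2$ and the two classes with largest $|m_\mu|$. Then $\sigma\in\Sigma_I$.

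Let $Q_S$ be the restriction of $Q_{\Sigma_I}$ to $(L,\delta,S)$-flat matrices. Any $Y$ has at most $\kappa N$ neurons with $|Y_i|>L/\sqrt N$. So the configurations assigned to $I$ have total weight at most

$$e^{\eta N}\sum_{|S|=\lceil\kappa N\rceil}e^{NF_{Q_S}(X)}.$$

For small $\kappa$, (A.1) bounds this w.o.p. by $\exp N(\max_S\mathbb EF_{Q_S}(X)+3\eta)$. Let $X'$ be $X$ with a Gaussian block $S^c\times I^c$. Lemma 2 and (C.1) give

$$\mathbb EF_{Q_S}(X)\le N^{-1}\mathbb E\log Z_{X'}(\Sigma_I)+3\eta.$$

It remains to replace the block $S\times I^c$. Under either law, its singular values are $\sqrt K(1+O(\sqrt\kappa))$ w.o.p. (Vershynin, 2018, Theorem 4.6.1). So a rotation of the columns in $I^c$ brings it within $C\sqrt{\kappa N}$ of an independent Gaussian block. This rotation depends only on the two blocks. It preserves both $W$ and the law of the block $S^c\times I^c$. Hence replacing $X'$ by $X^I$ costs $C\sqrt\kappa$, and (A.1) concludes.

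*Second inequality.* Let $Q$ be $Q_\Sigma$ for the full cube. The same union bound gives a set $S$ of size $\lceil\kappa N\rceil$ such that

$$N^{-1}\mathbb E\log Z_{X^I}\le\mathbb EF_{Q'}(X^I)+4\eta,$$

where $Q'$ is the restriction of $Q$ to $\{|Y_i|\le L/\sqrt N\text{ for all }i\notin S\}$.

Let $O$ rotate the coordinates in $S$, and those in $I^c$, by independent Haar matrices. Conjugate $A(X^I)$ by $O$ and reset the block $S\times I$ to its original value. W.o.p. the reset changes $A$ by $O(\kappa^{1/4})$. The resulting data matrix $\tilde X$ has the law of $X^I$ and is independent of $O$.

For fixed $Y$, the mean of $\sum_j|(OY)_j|^4$ is at most $C/(\kappa N)$ over $S$, and at most $C/N$ over $I^c$. Put $L'=C'/\kappa$ with $C'$ large, and let $\delta'$ be given by Lemma 2 for $L'$. By Markov's inequality, with probability at least $3/4$, the matrix $OY$ becomes $(L',\delta',\emptyset)$-flat after zeroing rows of total norm at most $\sqrt\kappa$.

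With probability at least $1/2$, such matrices $Y$ carry at least half of the Gibbs weight in $F_{Q'}(X^I)$. Let $Q_O$ be the image of that part of $Q'$ under rotation and zeroing. Then $F_{Q_O}(\tilde X)\ge\mathbb EF_{Q'}(X^I)-\eta$ with probability at least $1/3$. By independence and (A.1), some fixed $O$ satisfies

$$\mathbb EF_{Q_O}(X^I)\ge\mathbb EF_{Q'}(X^I)-2\eta.$$

Lemma 2 replaces $X^I$ by $X$ on the left, at cost $\eta$. Undoing the zeroing costs $C\sqrt\kappa$. Finally, $\Psi$ and Lebesgue measure are $O$-invariant, and $|Oy_0-y_0|\le3\sqrt\kappa$. The computation behind (C.1) therefore gives $F_{Q_O}(X)\le N^{-1}\log Z_X+2\eta$ w.o.p. Apply (A.1) once more. □

## Appendix D. Proof of Theorem 2

*(i)* Fix $\varepsilon\in(0,1)$ and $I=\{1,\dots,k\}$. In $X^I$, condition on the columns $2,\dots,k$, and apply Lemma 1 to the remaining ones. As labels take, independently, $b_i=\xi_i^1$ with probability $\kappa$ and $b_i=0$ otherwise. For the law $\nu$ of $(X_{i1},b_i)$, the chain rule gives

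$$\Phi(\nu)=\sup_q\{D_\rho(q)-\alpha h(q)+\kappa\,\mathcal I(s(q))\}.\tag{D.1}$$

Since $D_\rho-\alpha h$ is negative on $(0,1)$ and tends to $-\infty$ at $1$, the maximizers tend to zero with $\kappa$. Hence $\Phi(\nu)=o(\kappa)$, and we fix $\kappa$ with $\Phi(\nu)\le\kappa\varepsilon^2/4$.

The statistic

$$U=\sum_\sigma\mathcal P_{X^I}(\sigma)\prod_i(1+\varepsilon b_i\sigma_i)$$

is rotation invariant, and $\mathbb E_0U=1$. Restrict the sum to $\{m_1\ge\varepsilon\}$, apply Jensen's inequality, and average over which labels are revealed. Since

$$\tfrac{1+\varepsilon}2\log(1+\varepsilon)+\tfrac{1-\varepsilon}2\log(1-\varepsilon)\ge\varepsilon^2/2,$$

we obtain

$$\mathbb E_\nu\log U\ge\mathbb E\log\mathcal P_{X^I}(m_1\ge\varepsilon)+N\kappa\varepsilon^2/2.$$

Lemma 1 and (A.1) now give $\mathcal P_{X^I}(m_1\ge\varepsilon)\le e^{-\kappa\varepsilon^2N/5}$ w.o.p. The rate depends on neither $\phi$ nor $k$. By symmetry and a union bound, $\mathcal P_{X^I}(\Sigma_I(0,\varepsilon))\le2ke^{-\kappa\varepsilon^2N/5}$ for all $k$-sets $I$. Proposition 1 with small $\eta$ proves the claim.

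*(ii)* Take a smooth $\phi$ with $\phi(0)=0$ and $\phi=\beta$ on $[(1-\sqrt\alpha)^2/2,\infty)$. The least singular value of $X/\sqrt N$ tends to $1-\sqrt\alpha$ (Bai & Yin, 1993). The same holds for $X^I$, whose retained columns are asymptotically orthonormal after scaling and are independent of the Gaussian ones. So $\phi(W)=\beta\Pi$ with probability tending to one in both models. It therefore suffices to repeat the bound on $\mathbb E\log\mathcal P_{X^I}(m_1\ge\varepsilon)$ for the couplings $\beta\Pi$.

The projector is unchanged when the first column is multiplied by $\lambda=\sqrt{1-\alpha}$. We may thus apply Lemma 1 to the law of $(\lambda X_{i1},b_i)$. In (B.1) we have $V=1-\alpha q$. With $q'=(1-\alpha)q/V$, the expression in (D.1) becomes

$$D_\rho(q')+h(\alpha q)-\alpha h(q)+\kappa\,\mathcal I(s(q')).$$

The identities $1-q=(1-q')V$ and $1/V=1+\alpha q'/(1-\alpha)$ give

$$\alpha h(q)-h(\alpha q)=\alpha h_\infty(q').$$

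For $\rho>\rho_\infty$ the supremum is again $o(\kappa)$, and the rest of the proof is unchanged. □

## Appendix E. Proof of Theorem 1

In Steps 1–3, the first column of $X$ has law $p$ and the others are Gaussian. The density of $p$ is $g=\frac12\sum_\pm\ell(\cdot,\pm1)$. Let $\langle\cdot\rangle$ be the probability measure on $(\sigma,u)$ proportional to $\prod_i\ell((Xu)_i,\sigma_i)\,\omega(du)$. Define $\mathcal L^G$ and $\langle\cdot\rangle^G$ by using $\omega^G$ in place of $\omega$.

**Step 1: the radius of $u$.** A Gaussian integral gives

$$\mathbb E\,g(|u|z)=\sqrt y\,e^{(1-y)/2},\qquad y=\frac{1+\rho}{|u|^2+\rho}.$$

This is at most one, with equality only when $|u|=1$. Hence $\mathbb E_0\mathcal L^G\le1$. The part $\mathcal L'$ of $\mathcal L^G$ with $\big||u|-1\big|>\eta$ satisfies $\mathbb E_p[\mathcal L'/\mathcal L]=\mathbb E_0\mathcal L'\le e^{-cN}$.

W.o.p. the logarithm of the integrand in (3) is $CN$-Lipschitz on $\{|u|\le2\}$. It follows that $N^{-1}\log(\mathcal L^G/\mathcal L)$ is arbitrarily small w.o.p. By (3) and Lemma 1,

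$$N^{-1}\log Z_X\to\mathcal A_0+\Phi.\tag{E.1}$$

Likewise, for each small $\eta$, w.o.p. and for all $\Sigma$,

$$\mathcal P_X(\Sigma)\le e^{-c(\eta)N}+e^{C\eta N}\langle\mathbf 1_\Sigma\rangle.\tag{E.2}$$

**Step 2: the overlaps of $u$.** Assume the hypotheses of (ii), so that $0<\bar q<1$. Let $X^\lambda$ be $X$ with its first column multiplied by $\lambda$, where $\lambda$ is close to $1$. A change of variable gives

$$\frac{\mathcal L^G(X^\lambda)}{\mathcal L^G(X)}=\frac1\lambda\Big\langle\exp\Big(\frac K2(1-\lambda^{-2})u_1^2\Big)\Big\rangle^G.$$

By Lemma 1 and (A.1), for any $\eta>0$ the left side is w.o.p. at most $\exp N(\Phi(p^\lambda)-\Phi+\eta)$. Since the maximizer is unique, (B.1) and the envelope theorem give

$$\partial_\lambda\Phi(p^\lambda)\big|_{\lambda=1}=2\bar q(1-\bar q)D_\rho'(\bar q)=2\bar q(1-\bar q)\,\alpha h'(\bar q)=\alpha\bar q^2.$$

Apply Chernoff's bound with $\lambda$ on either side of $1$, and pass to the sphere as in Step 1. For every $\varepsilon>0$ we obtain

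$$\mathbb E\big\langle\mathbf 1\{|u_1^2-\bar q^2|>\varepsilon\}\big\rangle\le e^{-cN}.\tag{E.3}$$

After a uniform rotation of the columns, $\langle\cdot\rangle$ is the exact posterior of the hidden direction. So the scalar product $u\cdot u'$ of two replicas has the same averaged law as $u_1$, and it also obeys (E.3).

**Step 3: the Mattis overlap.** Let $\langle\cdot\rangle_\theta$ be $\langle\cdot\rangle$ conditioned on $u_1>0$ and tilted by $e^{\theta Nm_1}$. We claim that $\mathbb E\langle m_1\rangle_{\theta_N}\to\bar m$ whenever $\theta_N\to0$ and $K/N\to\alpha$.

Let $\varpi$ be the law of $u$ under the same measure built from the first $N-1$ rows. Its density relative to the untilted posterior is at most $2e^{2|\theta_N|N}$. By (E.3), under $\mathbb E\varpi^{\otimes2}$ we have $u_1\to\bar q$, and $u\cdot u'-u_1u_1'$ approaches the set $\{\bar q-\bar q^2,\,-\bar q-\bar q^2\}$.

The $n$-th moment of $u\cdot u'-u_1u_1'$ equals $\mathbb E\,|\int u_\perp^{\otimes n}d\varpi|^2\ge0$, where $u_\perp=(u_2,\dots,u_K)$. The negative value has the larger modulus, so taking $n$ large and odd excludes it. Thus $u\cdot u'\to\bar q$.

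The last row $X_N$ is independent of $\varpi$. Its scalar products with replicas $u^1,u^2,\dots$ therefore converge in law, jointly with $\xi=\xi_N^1$, to $\sqrt{\bar q}\,x_{\bar q}+\sqrt{1-\bar q}\,z_n$ with independent Gaussians $z_n$. Since $\ell$ is bounded and continuous, the method of moments gives the joint convergence in law

$$\int\ell(X_N\cdot u,\pm1)\,\varpi(du)\ \Longrightarrow\ \mathbb E_{z_1}\,\ell\big(\sqrt{\bar q}\,x_{\bar q}+\sqrt{1-\bar q}\,z_1,\pm1\big).$$

The right side is positive. It is the density of $x_{\bar q}$ given $\xi=\pm1$, relative to $\gamma$. By symmetry of the rows,

$$\mathbb E\langle m_1\rangle_{\theta_N}=\mathbb E\langle\xi\sigma_N\rangle_{\theta_N}\to\mathbb E\big[\xi\,\mathbb E(\xi\mid x_{\bar q})\big]=\bar m,$$

which proves the claim. Integrating in $\theta$ gives

$$\limsup_N\big|N^{-1}\mathbb E\log\langle e^{\theta Nm_1}\rangle_0-\theta\bar m\big|=o(\theta).$$

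Now use (A.1), Chernoff's bound, the symmetry $(\sigma,u)\mapsto(-\sigma,-u)$ and (E.2). W.o.p.,

$$\mathcal P_X\big(\big||m_1|-\bar m\big|\ge\varepsilon\big)\le e^{-cN}.\tag{E.4}$$

Since the claim holds along every sequence with $K/N\to\alpha$, the rate depends only on $\alpha,\rho,\varepsilon$.

**Step 4: removal of the mixtures.** Return to $X^I$ with $|I|=k$, and write $X_I$ for its retained columns. For a unit vector $a\in\mathbb R^I$, let $X^{(a)}$ consist of the column $X_Ia$ and the $K-k$ Gaussian columns. At the point (2),

$$H_X(\sigma)=\max_u\Big\{\frac{\sqrt{1+\rho}}\rho\,\sigma\cdot Xu-\frac{|Xu|^2}{2\rho}-\frac{\alpha N}2|u|^2\Big\}.$$

Hence $H_{X^I}=\max_aH_{X^{(a)}}$. W.o.p., $H_{X^{(a)}}$ is $CN$-Lipschitz in $a$, with $C$ independent of $k$.

Let $\nu^a$ be the law of an entry of $X_Ia$. It is a finite Gaussian mixture with component variance below one, so Lemma 1 applies. Together with (3) and $\mathbb E_0\mathcal L^G\le1$, it gives

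$$N^{-1}\mathbb E\log Z_{X^{(a)}}\le\mathcal A_0+\Phi(\nu^a)+o(1).$$

We now use the following theorem of Artstein, Ball, Barthe and Naor (2004). Let $y_\mu$ be i.i.d., centred and of unit variance, with $c_P\operatorname{Var}f(y_1)\le\mathbb Ef'(y_1)^2$ for all smooth $f$. Then, for unit $a$,

$$\mathrm{KL}\Big(\sum_\mu a_\mu y_\mu\Big)\le\vartheta(a)\,\mathrm{KL}(y_1),\qquad \vartheta(a)=\frac{2\|a\|_4^4}{2\|a\|_4^4+c_P(1-\|a\|_4^4)}\le1.$$

A Poincaré constant $c_P$ of $p$ is valid for every $p_q$. So $\mathrm{KL}(\nu^a_q)\le\vartheta(a)D_\rho(q)$, and therefore $\Phi(\nu^a)\le\vartheta(a)\Phi$.

A finite net of vectors $a$, with (A.1) and (E.1), shows that $N^{-1}\log Z_{X^I}\to\mathcal A_0+\Phi$ for every $k\ge1$. Proposition 1 with $\varepsilon=0$ transfers this to $X$. Since $\phi_*$ is bounded, the convergence holds in $L^1$. This proves (i).

For (ii), recall that $\Phi>0$, and let $\Sigma_I=\Sigma_I(\bar m,\varepsilon)$. The measure $\mathcal P_{X^{(e_\mu)}}$ is independent of the archetypes other than $\xi^\mu$. By (E.4) and the inequalities of Hoeffding and Markov, it gives $\Sigma_I$ mass at most $e^{-c_1N}$ w.o.p., with $c_1$ independent of $k$.

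Choose $\eta$ with $C\eta<c_1/2$, and sort the configurations in $\Sigma_I$ by their maximizing vector $a$.

- Those with $a$ within $\eta$ of some $\pm e_\mu$ have total weight at most $\exp N(\mathcal A_0+\Phi-c_1/3)$ w.o.p.
- For the others, $\|a\|_4^4\le(1-\eta^2/2)^2$, so $\vartheta(a)\le1-c_2$ with $c_2>0$ independent of $k$. A fine net bounds their weight w.o.p. by $\exp N(\mathcal A_0+\Phi-c_2\Phi/2)$.

Thus $\mathcal P_{X^I}(\Sigma_I)\le e^{-cN}$ w.o.p., with $c$ independent of $k$. Proposition 1 completes the proof. □

## References

Agliari, E., Alemanno, F., Aquaro, M., Barra, A., Durante, F., & Kanter, I. (2024a). Hebbian dreaming for small datasets. *Neural Networks*, 173, 106174.

Agliari, E., Alemanno, F., Aquaro, M., & Fachechi, A. (2024b). Regularization, early-stopping and dreaming: a Hopfield-like setup to address generalization and overfitting. *Neural Networks*, 177, 106389.

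Alemanno, F., Camanzi, L., Manzan, G., & Tantari, D. (2023). Hopfield model with planted patterns: a teacher-student self-supervised learning model. *Applied Mathematics and Computation*, 458, 128253.

Ali, A., Boursier, J., Chen, H.-B., Ho, F.-H., Issa, V., & Mourrat, J.-C. (2026). Free energy of the Hopfield model. arXiv:2611.03306.

Artstein, S., Ball, K., Barthe, F., & Naor, A. (2004). On the rate of convergence in the entropic central limit theorem. *Probability Theory and Related Fields*, 129, 381–390.

Bai, Z. D., & Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, 21, 1275–1294.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., & Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116, 5451–5460.

Barra, A., & Durante, F. (2026). Existence of the thermodynamic limit for the Hopfield model. arXiv:2610.41938.

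Carmona, P., & Hu, Y. (2006). Universality in Sherrington–Kirkpatrick's spin glass model. *Annales de l'IHP, Probabilités et Statistiques*, 42, 215–222.

Davis, D., Díaz, M., & Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Fachechi, A., Agliari, E., & Barra, A. (2019). Dreaming neural networks: forgetting spurious memories and reinforcing pure ones. *Neural Networks*, 112, 24–40.

Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the AMS*, 133, 1273–1282.

Nishimori, H. (1981). Internal energy, specific heat and correlation function of the bond-random Ising model. *Progress of Theoretical Physics*, 66, 1169–1181.

Oymak, S., & Tropp, J. A. (2018). Universality laws for randomized dimension reduction, with applications. *Information and Inference*, 7, 337–446.

Reimann, P., & Van den Broeck, C. (1996). Learning by examples from a nonuniform distribution. *Physical Review E*, 53, 3989.

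Stojnic, M. (2026). Capacity of dreaming Hopfield dynamics – an RDT view. arXiv:2612.07754.

Talagrand, M. (2011). *Mean field models for spin glasses*, Vols. I–II. Springer.

Thériault, R., & Tantari, D. (2024). Dense Hopfield networks in the teacher-student setting. arXiv:2401.04191.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge Univ. Press.

Zimmermann, D. (2013). Logarithmic Sobolev inequalities for mollified compactly supported measures. *Journal of Functional Analysis*, 265, 1064–1083.
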